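# On dependent randomized rounding for min-k-sat

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsimas, Teo and Vohra proved that their dependent rounding algorithm for min-$k$-sat has expected cost at most $2(1-1/2^k)$ times the value of the LP relaxation. Here weights are nonnegative, and each clause has at most $k$ literals, no two of them complementary. We prove this theorem, for the same algorithm and under the same assumptions, by a union bound over two events. The proof needs no case analysis of the random choices and no structural property of optimal LP solutions. A separate short argument gives the exact probability that the algorithm satisfies such a clause.

*Keywords:* Minimum satisfiability; Dependent rounding; Linear programming relaxation

## 1. Introduction

Randomized rounding, which goes back to Raghavan and Thompson [8], turns a fractional solution of a relaxation into a random 0–1 solution. For maximum satisfiability, Goemans and Williamson [3] obtain a guarantee of $\frac34$ by rounding the variables independently. The problem of *minimizing* the weight of the satisfied clauses is due to Kohli et al. [6], and Marathe and Ravi [7] approximate it within a factor of 2 through its connection with node covering.

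For clauses with at most $k$ literals (min-$k$-sat), Bertsimas et al. [2, Theorem 6] obtain the factor $2(1-1/2^k)$. They split the variables at random into two sets, and round one set at a uniform threshold $U$ and the other at $1-U$. Their analysis fixes the split and writes the event that a clause is satisfied as a union of four intervals. The length of this union is bounded by a nested expression in maxima and minima, which is expanded into a maximum of four sums. Two exceptional splits are then given a better bound, and the bounds are averaged.

Hochbaum [4] shows that the relaxation has a half-integral optimal solution and deduces a factor of 2. This opens a second, routine path to $2(1-1/2^k)$: round the variables equal to $\frac12$ by fair coins, and check separately the clauses of value $0$, $\frac12$ and $1$. That path requires the half-integrality theorem first, and it rounds only half-integral solutions. Avidor and Zwick [1] use other algorithms to reach the ratios $1.1037$ for $k=2$ and $1.2136$ for $k=3$, measured against the integer optimum.

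The purpose of this note is to prove the theorem of Bertsimas et al. without the interval calculation, the exceptional splits or half-integrality. We charge a satisfied clause to a threshold that satisfies it. Each factor in the bound can then be read off:

- There are $2$ thresholds.
- The clause uses a given threshold with probability at most $1-1/2^k$.
- Independently, that threshold is small enough with probability equal to the LP value of the clause.

The algorithm and the theorem belong to [2]. The quantity $1-1/2^k$ is the familiar chance that fair coins satisfy a clause, which underlies Johnson's bound for maximum satisfiability [5]. Our contribution is the analysis.

Section 2 contains the complete proof, which relies on no cited result. Section 3, which is not needed for that proof, computes the rounding probability exactly. The other theorems of [2] concern different problems and are not treated here. Following [2], we write $Z_{\mathrm{IP}}$, $Z_{\mathrm{LP}}$ and $Z_H$ for the integer optimum, the LP optimum and the cost of the rounded solution.

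## 2. Dependent rounding and the approximation bound

### 2.1. Minimum satisfiability

Each clause $C_j$ is a set of at most $k$ literals on the variables $x_1,\dots,x_n$, and has a weight $w_j\geqslant 0$. We seek an assignment that minimizes the total weight of the clauses containing a true literal. As in [2], no clause contains both a variable and its negation. Such a clause is always satisfied and is removed beforehand.

For $\bar x\in[0,1]^n$, give the literals the values $v(x_i)=\bar x_i$ and $v(\neg x_i)=1-\bar x_i$. The LP relaxation is

$$
\begin{aligned}
\text{minimize}\quad & \sum_j w_j\bar z_j\\
\text{subject to}\quad & \bar z_j\geqslant v(\ell), && \forall j,\ \forall \ell\in C_j,\\
& 0\leqslant \bar x_i,\ \bar z_j\leqslant 1, && \forall i,j.
\end{aligned}
$$

The algorithm of [2] rounds any optimal solution $(\bar x,\bar z)$ in three steps:

- Place each variable in $A$ or $B$ by an independent fair coin.
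- Independently of the coins, draw $U$ uniformly from $[0,1]$. Write $U_A=U$ and $U_B=1-U$.
- For $S\in\{A,B\}$ and $x_i\in S$, set $x_i=1$ if $\bar x_i>U_S$, and $x_i=0$ otherwise.

### 2.2. The bound

**Theorem 1** (Bertsimas, Teo and Vohra [2]). *For nonnegative weights and clauses of at most $k$ literals on distinct variables,*

$$E(Z_H)\leqslant 2\left(1-\frac1{2^k}\right)Z_{\mathrm{LP}}.$$

**Proof.** Put each literal $\neg x_i$ in whichever of $A,B$ does not contain $x_i$. Then every true literal $\ell\in S$ satisfies $U_S\leqslant v(\ell)$. For $\ell=x_i$ this is the rounding rule, and for $\ell=\neg x_i$ the rule gives $\bar x_i\leqslant 1-U_S$.

So if $C_j$ is satisfied, then for some $S\in\{A,B\}$ we have both $C_j\cap S\neq\emptyset$ and $U_S\leqslant\bar z_j$. The first event depends only on the coins and the second only on $U$. Therefore

$$
P(C_j\text{ is satisfied})\ \leqslant\sum_{S\in\{A,B\}}P(C_j\cap S\neq\emptyset)\,P(U_S\leqslant\bar z_j)\ \leqslant\ 2\left(1-\frac1{2^k}\right)\bar z_j .
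$$

Multiply by $w_j$ and sum over $j$. $\square$

The constant cannot be lowered, by the following example from [2]. Take all $2^k$ clauses of length $k$ on $k$ variables, with unit weights. Every assignment falsifies exactly one of them, so $Z_H=Z_{\mathrm{IP}}=2^k-1$. Setting all LP variables to $\frac12$ shows that $Z_{\mathrm{LP}}\leqslant 2^{k-1}$. Hence Theorem 1 holds with equality on this instance.

**Remark.** The estimate for a single clause uses only the feasibility of $(\bar x,\bar z)$, and it holds with $|C_j|$ in place of $k$. The two exceptional splits of [2] are those for which $C_j\cap A$ or $C_j\cap B$ is empty. Since we never fix the split, the factor $P(C_j\cap S\neq\emptyset)$ already accounts for them.

## 3. Dependent rounding and exact probabilities

In this section we charge a satisfied clause to its first true literal. This gives an identity in place of the union bound. We keep the extension of $A$ and $B$ to negated literals.

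**Theorem 2.** *Apply the rounding to any $\bar x\in[0,1]^n$. Let $C$ consist of $m\geqslant1$ literals $\ell_1,\dots,\ell_m$ on distinct variables, numbered so that their values satisfy $v_1\geqslant\dots\geqslant v_m$. Then*

$$
P(C\text{ is satisfied})=v_1+\sum_{r=2}^m\frac{\min(v_r,\,1-v_1)}{2^{r-1}}.
$$

**Proof.** With probability one, neither threshold equals the value of a literal. A literal $\ell\in S$ is then true exactly when $U_S<v(\ell)$. In particular, $\ell_1$ is true with probability $v_1$.

Let $r\geqslant2$, and condition on the set $S$ that contains $\ell_r$. If $\ell_r$ is true, so is every earlier literal in $S$. Thus $\ell_r$ is the first true literal exactly when

$$
\ell_1,\dots,\ell_{r-1}\notin S,\qquad U_S<v_r,\qquad 1-U_S>v_1 .
$$

The first condition has probability $1/2^{r-1}$. It is independent of the other two, which together have probability $\min(v_r,1-v_1)$. Summing over the position of the first true literal gives the formula. $\square$

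For a clause $C_j$ and a feasible LP solution, every $v_r$ is at most $\bar z_j$. Theorem 2 therefore yields

$$
P(C_j\text{ is satisfied})\leqslant v_1+\frac{v_2}{2}+\dots+\frac{v_m}{2^{m-1}}\leqslant 2\left(1-\frac1{2^k}\right)\bar z_j ,
$$

which proves Theorem 1 a second time, and sharpens the estimate for every clause whose literals have unequal values.
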